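# A Short Proof of Posterior Consistency for Gaussian Process Surrogates with Generalized Observations

Claude

*Autonomous unpublished manuscript*

## Abstract

Gaussian process (GP) surrogates replace expensive simulators in Bayesian inference. Chen and Fisher showed that the resulting parameter posterior is consistent in expectations, KL-divergence and entropy when the observations are noisy linear functionals. We give a short, self-contained proof that uses the least-squares property of the GP mean and dominated convergence. It needs weaker design and moment assumptions than the original. We also state two integrability conditions that the original proof uses implicitly, and show that neither can be omitted.

## 1 Introduction

Many scientific models contain a component $f_*$ that is too costly to evaluate during inference. A common remedy is to fit a GP to simulated data $D_n$ and to infer the parameter $\theta$ with the GP in place of $f_*$. The exact posterior $p_*(\theta\mid y)$ is then replaced by an approximation $p(\theta\mid y,D_n)$. Chen and Fisher [1] justified this practice for noisy observations of bounded linear functionals, such as values, derivatives and integrals. They proved that

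$$\int_\Theta g(\theta)\,p(\theta\mid y,D_n)\,d\theta\ \xrightarrow{p}\ \int_\Theta g(\theta)\,p_*(\theta\mid y)\,d\theta,$$

together with the corresponding limits for KL-divergence and entropy.

Their proof starts with the bias of the GP mean. It treats finite kernel expansions by contradiction, passes to general $f_*$ by approximation, and reaches the variance through two auxiliary semi-inner products. It then computes the first and second moments of two random integrals, which requires joint Gaussian laws at pairs of parameters and fourth-order Gaussian moment formulas.

We avoid all of these steps by starting with the variance. The GP variance is the error of the best linear predictor, so it is at most the error of a local average. The same least-squares formula bounds the bias and the noise in the GP mean at once. The likelihoods then converge pointwise, and since they are bounded, dominated convergence gives the theorem.

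**Notation** For a positive definite kernel $k$ on $\mathcal X\subset\mathbb R^d$, we write $H_k$ for its reproducing kernel Hilbert space (RKHS), $H_k^*$ for the dual, and $\delta_x\in H_k^*$ for evaluation at $x$. Both norms are written $\|\cdot\|$. Given data $D$, the conditional mean and variance of $L(f)$ under the GP model are $m_{LD}$ and $K_{LD}$. Gaussian densities are written $\mathrm N(\cdot\,;\mu,\Sigma)$, and $\mathrm H[\cdot]$ is differential entropy. A *box* is a product of compact intervals of positive length.

## 2 Problem formulation

We use the setting of [1], beginning with one black box and one measurement.

**Exact model** The parameter $\theta$ has prior density $p$ on a subset $\Theta$ of Euclidean space. It selects a known functional $L_\theta\in H_k^*$, and we observe $y=L_\theta(f_*)+\xi$, where $f_*\in H_k$, $\xi\sim\mathcal N(0,\sigma_Y^2)$ and $\sigma_Y>0$. A simulator supplies finite datasets $D_n=\{(\lambda_{nj},\bar y_{nj})\}_j$, with fixed queries $\lambda_{nj}\in H_k^*$ and outputs $\bar y_{nj}=\lambda_{nj}(f_*)+\epsilon_{nj}$. The datasets need not be nested.

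**Approximate model** In both the measurement and the simulator outputs, $f_*$ is replaced by $f\sim\mathcal{GP}(0,k)$, independent of $\theta$ and of all noise.

**Posterior consistency problem** The two likelihoods are

$$l_*(\theta)=\mathrm N\big(y;L_\theta(f_*),\sigma_Y^2\big),\qquad l_n(\theta)=\mathrm N\big(y;m_{L_\theta D_n},K_{L_\theta D_n}+\sigma_Y^2\big).$$

They are understood to be jointly measurable in $\theta$ and the data. We abbreviate the posteriors as

$$p_*=\frac{l_*\,p}{Z_*},\qquad p_n=\frac{l_n\,p}{Z_n},\qquad\text{where } Z_*=\int l_*\,p,\quad Z_n=\int l_n\,p.$$

Unmarked integrals are over $\Theta$ with respect to $d\theta$. The measurement $y$ is fixed, so $p_n$ is random only through the simulator noise. The problem is to show that $p_n$ approaches $p_*$ when the data come from $f_*$.

## 3 Results

We state the assumptions, a proposition about a single functional, and then the theorem. The proofs are in Appendix C.

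**Assumption 3.1.** *Either (a) $\frac{\partial}{\partial x_i}\big|_{x=a}\in H_k^*$ for all $a\in\mathcal X$ and all $i$, or (b) $k$ is continuous.*

**Assumption 3.2.** *For each ball centered in $\mathcal X$, the number of queries in $D_n$ that are evaluations at points of that ball tends to infinity.*

**Assumption 3.3.** *For each $n$, the errors $\epsilon_{nj}\sim\mathcal N(0,\sigma_{nj}^2)$ are independent, and $0\le\sigma_{nj}\le C_1$ for a fixed constant $C_1$.*

Alternative (a) is the smoothness assumption of [1]. For the derivatives to have their usual meaning, it presupposes that each point of $\mathcal X$ lies in a box contained in $\mathcal X$, with one-sided derivatives allowed. Alternative (b) allows any domain. Assumption 3.2 is weaker than its counterpart in [1], which asks that $|D_n|\to\infty$ and that each ball receive a non-vanishing fraction of the queries.

**Proposition 3.1.** *Under Assumptions 3.1–3.3, for every $L\in H_k^*$ and $f_*\in H_k$,*

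$$\mathbb E\big[(m_{LD_n}-L(f_*))^2\big]\ \le\ \max(1,\|f_*\|^2)\,K_{LD_n}\ \longrightarrow\ 0.$$

**Theorem 3.1.** *Under Assumptions 3.1–3.3, every measurable $g$ with $\int|g|\,p<\infty$ satisfies*

$$\int g\,p_n\xrightarrow{p}\int g\,p_*.$$

*If also $\sup_\theta\|L_\theta\|<\infty$, then $\mathrm{KL}[p_n\,\|\,p_*]\xrightarrow{p}0$, and $\mathrm H[p_n]\xrightarrow{p}\mathrm H[p_*]$ whenever $\mathrm H[p_*]$ is defined.*

The statement in [1] does not mention that $g$ is integrable. Its proof needs this in order to apply bounded convergence to the signed measure $g\,p\,d\theta$. Without it the claim is false, even when all the posterior expectations are finite (Example B.1).

## 4 Extended model

The general model of [1] has finitely many black boxes $f_{c*}\in H_{k_c}$. Each has its own datasets $D_{cn}$, its own independent surrogate $f_c\sim\mathcal{GP}(0,k_c)$, and finitely many functionals $L_{\theta cm}\in H_{k_c}^*$. Let $L_\theta(f_*)$ be the vector of all responses $L_{\theta cm}(f_{c*})$. Let $m_{L_\theta D_n}$ and $K_{L_\theta D_n}$ be the conditional mean vector and covariance matrix of the variables $L_{\theta cm}(f_c)$. For $y\in\mathbb R^N$ and fixed matrices $V,W$, the likelihoods are

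$$
\begin{aligned}
l_*(\theta)&=\mathrm N\big(y;\ V^T\theta+W^TL_\theta(f_*),\ \sigma_Y^2I\big),\\
l_n(\theta)&=\mathrm N\big(y;\ V^T\theta+W^Tm_{L_\theta D_n},\ W^TK_{L_\theta D_n}W+\sigma_Y^2I\big).
\end{aligned}
$$

The posteriors $p_*$ and $p_n$ are defined as before.

**Theorem 4.1.** *Suppose every component satisfies Assumptions 3.1–3.3.*

1. *If $g$ is measurable and $\int|g|\,p<\infty$, then $\int g\,p_n\xrightarrow{p}\int g\,p_*$.*
2. *If $\sup_{\theta,c,m}\|L_{\theta cm}\|<\infty$ and $\int|V^T\theta|^2p<\infty$, then $\mathrm{KL}[p_n\,\|\,p_*]\xrightarrow{p}0$.*
3. *Under the hypotheses of part 2, $\mathrm H[p_n]\xrightarrow{p}\mathrm H[p_*]$ if $\int|\log p|\,p<\infty$. When $V=0$, it is enough that $\mathrm H[p_*]$ be defined.*

Parts 2 and 3 need two prior moments where [1] assumes four. Finite prior entropy is implicit in [1], whose proof applies part 1 to $g=\log p$. For $V\ne0$ it cannot be omitted, even when all the posterior entropies are finite (Example B.2).

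## 5 Some comments on the result

The consistency theorems are due to Chen and Fisher [1]. Our contribution is the shorter proof, along with the weaker hypotheses and the two examples. The proof in [1] is the only earlier one we know. The modeling framework is developed further in Chen's thesis [2], whose full text we have not examined.

The ingredients have precedents. In the noise-free case, the minimizing property of the GP variance is the classical optimality of the power function [3]. Vazquez and Bect [4] use it to obtain vanishing variance and then pointwise consistency on the RKHS. Kanagawa et al. [5] review the link between GP variance and RKHS error, including the noisy case. Lederer et al. [6] bound the variance at a point by the number of samples in a surrounding ball.

The closest predecessor of Proposition 3.1, apart from [1], is the work of Koepernik and Pfaff [7]. For point evaluations and continuous kernels, they prove that the variance vanishes and that the mean is $L^2$-consistent on the RKHS.

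On the posterior side, Stuart and Teckentrup [8] bound the Hellinger error by moments of the emulator error. Sprungk [9] proves stability under perturbations of the log-likelihood. Latz [10] derives continuity of posteriors in the data from pointwise continuity and domination of the likelihood, and also treats KL-divergence. Our argument applies that idea to random likelihoods. None of these results is assumed below.

Finally, the proof in [1] uses a gradient bound obtained at one point throughout a ball. This is justified when the derivative functionals are locally bounded in norm, in which case $k$ is continuous and our Lemma C.1 takes one line. The rest of that lemma's proof covers Assumption 3.1(a) as written. It uses a classical fact of Kempisty [11], which we also prove.

## References

[1] R. Chen and J. W. Fisher, "Posterior consistency for Gaussian process surrogate models with generalized observations," *NeurIPS Workshop on Gaussian Processes, Spatiotemporal Modeling, and Decision-making Systems*, 2022.

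[2] R. Chen, *Approximate Bayesian Modeling with Embedded Gaussian Processes*. PhD thesis, MIT, 2023.

[3] H. Wendland, *Scattered Data Approximation*. Cambridge University Press, 2004.

[4] E. Vazquez and J. Bect, "Pointwise consistency of the kriging predictor with known mean and covariance functions," arXiv:0912.1479, 2009.

[5] M. Kanagawa, P. Hennig, D. Sejdinovic, and B. K. Sriperumbudur, "Gaussian processes and reproducing kernel Hilbert spaces: Connections and equivalences," arXiv:2506.17366, 2025.

[6] A. Lederer, J. Umlauft, and S. Hirche, "Posterior variance analysis of Gaussian processes with application to average learning curves," arXiv:1906.01404, 2019.

[7] P. Koepernik and F. Pfaff, "Consistency of Gaussian process regression in metric spaces," *Journal of Machine Learning Research*, vol. 22, no. 244, pp. 1–27, 2021.

[8] A. M. Stuart and A. L. Teckentrup, "Posterior consistency for Gaussian process approximations of Bayesian posterior distributions," *Mathematics of Computation*, vol. 87, no. 310, pp. 721–753, 2018.

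[9] B. Sprungk, "On the local Lipschitz stability of Bayesian inverse problems," arXiv:1906.07120, 2019.

[10] J. Latz, "On the well-posedness of Bayesian inverse problems," arXiv:1902.10257, 2019.

[11] S. Kempisty, "Sur les fonctions quasicontinues," *Fundamenta Mathematicae*, vol. 19, pp. 184–197, 1932.

## A Background on GPs and least squares

The evaluations $\delta_x$ span a dense subspace of $H_k^*$, because only the zero function is annihilated by all of them. For $f\sim\mathcal{GP}(0,k)$, the map $\delta_x\mapsto f(x)$ preserves inner products. It therefore extends to a linear isometry $L\mapsto L(f)$ from $H_k^*$ into $L^2$, whose values are centered and jointly Gaussian. This is the definition of $L(f)$.

Conditioning centered jointly Gaussian variables is orthogonal projection in $L^2$. In the approximate model, $K_{LD}^{1/2}$ is thus the distance from $L(f)$ to the span of the observations $\bar y_j=\lambda_j(f)+\epsilon_j$. Explicitly,

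$$K_{LD}=\min_w\Big\{\Big\|L-\sum_jw_j\lambda_j\Big\|^2+\sum_jw_j^2\sigma_j^2\Big\},\qquad m_{LD}=\sum_j\hat w_j\bar y_j, \tag{1}$$

where $\hat w$ is the minimizer of least norm. The weights $\hat w$ are nonrandom and depend linearly and continuously on $L$. Taking $w=0$ gives $K_{LD}\le\|L\|^2$.

## B Integrability details

These examples are not used in the proofs. Both satisfy all the hypotheses printed in [1], and both have $y=0$ and $\sigma_Y=1$.

**Example B.1 (expectations).** Let $\mathcal X=[0,1]$, $k(x,x')=1+xx'$ and $f_*\equiv1$. Let $D_n$ evaluate at $j/n$ with noise standard deviation $j/n$, for $j=0,\dots,n$. Put $s=\sqrt{n+1}$. Given $D_n$, we have $f(0)=1$ and $f'(0)\sim\mathcal N(b_n,s^{-2})$, where $sb_n\sim\mathcal N(0,n/(n+1))$ under the simulator noise.

On $\Theta=[1,\infty)$ take $p(\theta)=e^{1-\theta}$, $L_\theta(f)=\theta f(0)+\theta^2f'(0)$ and $g(\theta)=\sqrt\theta/p(\theta)$. Then

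$$l_*(\theta)=\mathrm N(0;\theta,1),\qquad l_n(\theta)=\mathrm N\big(0;\ \theta+\theta^2b_n,\ 1+\theta^4/s^2\big)\le s/\theta^2,$$

so $g$ is integrable under $p_*$ and under every $p_n$. For $\theta\ge s$, the variance in $l_n$ lies between $\theta^4/s^2$ and $2\theta^4/s^2$. Since $Z_n\le1$,

$$\int g\,p_n\ \ge\ e^{-(1+s|b_n|)^2/2}\int_s^\infty\frac{s\,\theta^{-3/2}}{\sqrt{4\pi}}\,d\theta\ =\ \sqrt{s/\pi}\;e^{-(1+s|b_n|)^2/2}\ \xrightarrow{p}\ \infty.$$

**Example B.2 (entropy).** Let $\mathcal X=\bigcup_{j\ge1}(j,j+1)$ and $f_*=0$. Let $k(x,x')$ be $1$ for points in the same interval and $0$ otherwise. The evaluations $e_j$ on the successive intervals are orthonormal. For each $j<n$, let $D_n$ contain $2^{n-j}$ equally spaced evaluations in the $j$th interval, with unit noise. Add one noise-free observation of $\sum_{j>n}2^{-j}e_j$. Then $m_{e_jD_n}=0$ for $j\ge n$, while $K_{e_nD_n}=1$ and $K_{e_jD_n}\le1-4^{-j}$ for $j>n$.

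Choose probabilities $q_j\propto2^{-j^2}$ and put $h_j=jq_j^{-1}e^{(8^j+1)^2/4}$. Let $\Theta$ be the union of the intervals $T_j=[8^j,\,8^j+q_je^{-h_j}]$. On $T_j$ set $p=e^{h_j}$ and $L_\theta=e_j$, and take $V=W=1$. This prior has moments of all orders. For $j>n$, both $l_n$ and $l_*$ are at most $\exp(-64^j/4-16^j/8)$ on $T_j$. These bounds are summable against $\int_{T_j}p\log p=q_jh_j$, so $\mathrm H[p_*]$ and every $\mathrm H[p_n]$ are finite. However, $l_n(\theta)=\mathrm N(0;\theta,2)$ on $T_n$, and hence

$$\mathrm H[p_n]=-\mathrm{KL}[p_n\,\|\,p]-\int p_n\log p\ \le\ -\int_{T_n}l_n\,p\log p\ \le\ -\frac n{\sqrt{4\pi}}\ \longrightarrow\ -\infty.$$

## C Proofs

### C.1 Proof of Proposition 3.1

Smoothness of the kernel enters only through the following lemma.

**Lemma C.1.** *Under Assumption 3.1, for each $a\in\mathcal X$ and $\eta>0$ there is a ball $B$ centered in $\mathcal X$ such that $\|\delta_x-\delta_a\|\le\eta$ for all $x\in B\cap\mathcal X$.*

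*Proof.* In case (b), a small ball around $a$ works, since $\|\delta_x-\delta_a\|^2=k(x,x)-2k(x,a)+k(a,a)$.

In case (a), the difference quotients of $x\mapsto\delta_x$ in a coordinate direction converge on each element of $H_k$. By the uniform boundedness principle, they are bounded in norm along any sequence of steps tending to zero. So $\psi(x)=\eta-\|\delta_x-\delta_a\|$ is continuous in each coordinate separately, and $\psi(a)>0$. It remains to apply Kempisty's fact: *a separately continuous function on a box that is positive at one point is positive on some sub-box.*

We prove this by induction on the dimension, the one-dimensional case being continuity. Write points as $(u,t)$ with $t$ the last coordinate, and suppose $\psi(u_0,t_0)>c>0$. By induction, $\psi(\cdot,t_0)>c$ on a box $U$. Each $u\in U$ has an interval $J$ with distinct rational endpoints on which $\psi(u,\cdot)>c$. By Baire's theorem, a single $J$ serves a set of $u$ that is dense in some box $U'\subset U$. If $\psi(u,t)<c$ at a point of $U'\times J$, induction would give $\psi(\cdot,t)<c$ on a sub-box of $U'$, contradicting density. Hence $\psi\ge c$ on $U'\times J$. ∎

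*Proof of Proposition 3.1.*

**Step 1: the variance.** By Appendix A, $L\mapsto K_{LD_n}^{1/2}$ is a seminorm bounded by $\|L\|$, and so is its limit superior in $n$. The functionals with $K_{LD_n}\to0$ therefore form a closed subspace of $H_k^*$. By density, it suffices to treat $L=\delta_a$.

Take $B$ from Lemma C.1. In (1), give weight $1/N_n$ to each of the $N_n$ evaluations in $B$ and weight zero to all other queries. This yields

$$K_{\delta_aD_n}\le\eta^2+C_1^2/N_n.$$

Since $N_n\to\infty$ and $\eta$ is arbitrary, $K_{\delta_aD_n}\to0$.

**Step 2: the mean.** Put $R=L-\sum_j\hat w_j\lambda_{nj}$. For data generated by $f_*$, we have $m_{LD_n}-L(f_*)=-R(f_*)+\sum_j\hat w_j\epsilon_{nj}$. By $|R(f_*)|\le\|R\|\,\|f_*\|$ and (1),

$$\mathbb E\big[(m_{LD_n}-L(f_*))^2\big]=R(f_*)^2+\sum_j\hat w_j^2\sigma_{nj}^2\le\max(1,\|f_*\|^2)\,K_{LD_n}.\qquad∎$$

### C.2 Proof of Theorems 3.1 and 4.1

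Theorem 3.1 is the case of one response with $V=0$ and $W=1$, so we prove Theorem 4.1.

*Proof.* We use dominated convergence in the following form. If $X_n(\theta)\xrightarrow{p}0$ for each $\theta$, and $|X_n|\le G$ for a finite nonrandom function $G$ with $\int G\,p<\infty$, then

$$\int X_n\,p\xrightarrow{p}0. \tag{2}$$

Indeed, bounded convergence gives $\mathbb E|X_n(\theta)|\to0$ for each $\theta$. Tonelli's theorem and dominated convergence then give $\mathbb E\int|X_n|\,p\to0$.

Fix $\theta$. Proposition 3.1 shows that $m_{L_\theta D_n}\xrightarrow{p}L_\theta(f_*)$ and that the diagonal of $K_{L_\theta D_n}$ tends to zero. Being positive semidefinite, the whole matrix tends to zero. The Gaussian density is continuous in its parameters, and both likelihoods have covariance at least $\sigma_Y^2I$. Hence

$$l_n(\theta)\xrightarrow{p}l_*(\theta),\qquad 0<l_n,\,l_*\le M:=(2\pi\sigma_Y^2)^{-N/2}. \tag{3}$$

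**Step 1: expectations.** Apply (2) with $X_n=g\,(l_n-l_*)$ and $G=M|g|$ to get $\int g\,l_n\,p\xrightarrow{p}\int g\,l_*\,p$. The case $g=1$ gives $Z_n\xrightarrow{p}Z_*>0$. Dividing proves part 1.

**Step 2: KL-divergence.** Under the hypotheses of part 2, $L_\theta(f_*)$ is bounded in $\theta$, so

$$Q(\theta):=\log\frac M{l_*(\theta)}=\frac{|y-V^T\theta-W^TL_\theta(f_*)|^2}{2\sigma_Y^2}$$

satisfies $\int Q\,p<\infty$. Let $X_n=l_n\log(l_n/l_*)$. By (3) and the inequality $\log t\ge1-1/t$, we have $X_n(\theta)\xrightarrow{p}0$ and

$$-M\le l_n-l_*\le X_n\le MQ.$$

So (2) applies with $G=M(1+Q)$, and

$$\mathrm{KL}[p_n\,\|\,p_*]=\frac1{Z_n}\int X_n\,p+\log\frac{Z_*}{Z_n}\ \xrightarrow{p}\ 0.$$

**Step 3: entropy.** Work on the set where $p>0$. If $\int|\log p|\,p<\infty$, then $g=\log p_*=\log p-Q+\log(M/Z_*)$ is integrable under the prior. Parts 1 and 2 give

$$\mathrm H[p_n]=-\mathrm{KL}[p_n\,\|\,p_*]-\int p_n\log p_*\ \xrightarrow{p}\ \mathrm H[p_*].$$

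Finally, suppose $V=0$ and $\int|\log p|\,p=\infty$. For each fixed dataset, the means and covariances in $l_n$ and $l_*$ are bounded in $\theta$, by Appendix A. Thus $p_n/p$ and $p_*/p$ lie between positive constants. It follows that $\mathrm H[p_n]$, $\mathrm H[p_*]$ and $\mathrm H[p]$ are all $+\infty$, all $-\infty$, or all undefined. So if $\mathrm H[p_*]$ is defined, it equals $\mathrm H[p_n]$ for every $n$. ∎
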